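\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Th}{\mathbf{Th}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cleq}{\sqsubseteq}
\newcommand{\cgeq}{\sqsupseteq}
\newcommand{\cyl}[1]{\langle #1\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newdefinition{notation}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Distributed Information beyond Complete Distributivity:\\
Rounds of Pooling, Group Compactness and Complexity}
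\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a spatial constraint system, the distributed information of a group is the
greatest join-preserving map below the maps of its members. Guzm\'an et al.\
gave a formula for it on completely distributive lattices. On an arbitrary
complete lattice it is the limit of a transfinite sequence of \emph{rounds of
pooling}. We prove a gap theorem for complete Boolean algebras with the
countable chain condition. If the algebra is weakly distributive, as every
probability algebra is, then one round suffices for every group, and whatever
an infinite group derives is derived approximately by its finite subgroups.
Otherwise this compactness property fails, and no countable ordinal bounds the
number of rounds that countable groups need. For the lattice of extensions of
a countable classical theory, a countable bound exists exactly when the theory
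has countably many completions. In the lattice of propositional theories,
deciding whether a formula is distributed between two computable S5 agents is
$\Pi^1_1$-complete. Finally, for two agents on an arbitrary lattice with $n$
elements, the deterministic worst-case cost of computing distributed
information is $\Theta(n^2)$ lattice operations. The previous upper bound was
cubic.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A group of agents can often derive something that none of its members can.
Whether it can derive a secret, or a contradiction, is a basic question about
a multi-agent system. The usual explanation of this ability is that the
members put their information together and draw conclusions from it. This
paper asks how many times that step has to be repeated, and what it costs to
find the outcome.

\emph{Context.} Concurrent constraint programming represents partial
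information by the elements of a complete lattice $(\C,\cleq)$~\cite{SRP}. In
its spatial extension~\cite{KPPV}, each agent $i$ has a join-preserving map
$\s_i$, and $\s_i(e)$ asserts that $i$ has the information $e$. Guzm\'an,
Knight, Quintero, Ram\'irez, Rueda and Valencia~\cite{G} define the distributed
information of a possibly infinite group $I$ as the greatest join-preserving
map $\D_I$ below all $\s_i$ with $i\in I$. They prove~\cite[Th.~4]{G} that if
$\C$ is completely distributive, then
\begin{equation}\label{eq:cd}
\D_I(e)=\bigsqcap\Big\{\bigsqcup_{i\in I}\s_i(a_i)\ \Big|\
\bigsqcup_{i\in I}a_i\cgeq e\Big\}.
\end{equation}
They also study \emph{group compactness}, that is, when the information of an
infinite group is already available to a finite subgroup. They leave the
decision problem for $c\cgeq\D_I(e)$ as future work.

Complete distributivity is a strong hypothesis. The only complete Boolean
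algebras that satisfy it are powersets, so it excludes the events of an
atomless probability space. It also excludes the lattice of propositional
theories. In these lattices $\D_I$ exists, but its definition does not say how
a group arrives at it.

\emph{This work.} We start from the assertion that \emph{some} member of the
group has $e$. A round of pooling combines pieces of information obtained so
far, draws their consequences, and then reasons by cases. Repeated
transfinitely, this reaches $\D_I$ in every complete lattice. On a completely
distributive lattice one round is enough.

Our main theorem concerns complete Boolean algebras with the countable chain
condition. For these, either one round always suffices or no countable number
of rounds does. The dividing line is \emph{weak distributivity}, the law that
von Neumann singled out in his question on measure algebras. The same line
decides whether an approximate form of group compactness holds. So the
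existence of a closed formula and the reduction to finite subgroups are, in
this setting, one and the same property.

\subsection*{Contributions and Organization.}
Sections~\ref{sec:back} and~\ref{sec:scs} give the background. The results are
stated in Section~\ref{sec:main}, and the longer proofs are in
Section~\ref{sec:proofs}.
\begin{enumerate}
\item For complete Boolean algebras with the countable chain condition, we show
that four properties are equivalent: weak distributivity, sufficiency of one
round, existence of a countable bound on the rounds, and approximate group
compactness (Th.~\ref{th:gap}).
\item For propositional theories and two computable agents, we show that
$c\cgeq\D_{\{1,2\}}(e)$ is $\Pi^1_1$-complete. Hardness holds for S5 agents. It
also holds for the question whether two consistent agents are jointly
inconsistent (Th.~\ref{th:pi}).
\item For the extensions of a countable classical theory, we show that the
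rounds have a countable bound if and only if the theory has countably many
completions (Th.~\ref{th:small}).
\item For $m$ agents on an arbitrary lattice of size $n$, we compute $\D_I$ in
time $O(mn+n^2)$ with unit-cost lattice operations. This improves the bound
$O(mn+n^3)$ of~\cite{QRRV,PQRRV}. We prove that deterministic algorithms need
the quadratic term (Th.~\ref{th:finite}).
\end{enumerate}

\section{Background}\label{sec:back}

We use standard facts about Boolean algebras~\cite{Jech}, descriptive set
theory~\cite{Kechris} and computability~\cite{Rogers}.

\begin{notation}
The bottom and top of a complete lattice are $0$ and $1$. Maps are ordered
pointwise. A set $S$ \emph{covers} $c$ if $\bigsqcup S\cgeq c$. We write
$\up c$ and $\dn c$ for the sets of elements above and below $c$.

In a Boolean algebra, $\neg p$ is the complement of $p$, and $p$ \emph{meets}
$q$ if $p\sqcap q\neq0$. A \emph{partition} is a family of pairwise disjoint
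elements, possibly zero, with join $1$. A set is \emph{dense} if every nonzero
element lies above a nonzero member of it.
\end{notation}

\begin{definition}
A complete Boolean algebra has the \emph{countable chain condition} (ccc) if
every set of pairwise disjoint elements is countable. A ccc algebra is
\emph{weakly distributive} if, for every sequence of countable partitions, the
elements that meet only finitely many members of each partition form a dense
set.
\end{definition}

In a complete Boolean algebra, binary meets distribute over arbitrary joins.
Under the ccc, every set has a countable subset with the same join, and every
monotone $\omega_1$-sequence is eventually constant. We use weak
distributivity in the following form.

\begin{proposition}\label{prop:weak}
In a weakly distributive ccc algebra, let countably many inequalities
$x_k\cleq\bigsqcup Y_k$ be given. Call $w$ \emph{good} if each $w\sqcap x_k$ is
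covered by a finite subset of $Y_k$. Then some increasing sequence of good
elements has join $1$.
\end{proposition}

\begin{proof}
We may assume that $Y_k$ is countable. Make its members disjoint and add
$\neg\bigsqcup Y_k$ to obtain a partition. An element that meets finitely many
members of each of these partitions is good, so the good elements have join
$1$. Countably many of them have join $1$, and finite joins of good elements
are good.
\end{proof}

A \emph{tree} is a nonempty subset of $\N^{<\omega}$ closed under initial
segments. It is \emph{well-founded} if it has no infinite branch. The set of
well-founded trees is not Borel, and well-foundedness of computable trees is
$\Pi^1_1$-complete.

\section{Spatial Constraint Systems}\label{sec:scs}

\begin{definition}[\cite{KPPV,G}]
A \emph{constraint system} (cs) is a complete lattice $(\C,\cleq)$. We read
$c\cgeq d$ as ``$c$ entails $d$'', so that $0=\true$ and $1=\false$. A
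\emph{space function} is a self-map of $\C$ that preserves all joins. A
\emph{group} on $\C$ is a family $(\s_i)_{i\in I}$ of space functions, whose
indices are called \emph{agents}. Its \emph{distributed space} $\D_I$ is the
greatest space function below every $\s_i$.
\end{definition}

The map $\D_I$ exists because a pointwise join of space functions is a space
function. Three examples will recur.

\begin{example}[Events]\label{ex:events}
The events of a probability space, taken modulo null sets and ordered by
reverse inclusion, form a weakly distributive ccc algebra. An agent who
observes a sub-$\sigma$-algebra $\mathcal F$ has the space function that sends
$e$ to the largest $\mathcal F$-measurable event contained in $e$.\qed
\end{example}

\begin{example}[Regions]\label{ex:regions}
For $d\ge1$, the regular open subsets of $\mathbb R^d$ form a ccc algebra. It
is atomless and has a countable dense subset. It is therefore isomorphic to
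the regular open algebra of $\N^\N$, in which the basic cylinders are
dense.\qed
\end{example}

\begin{example}[Theories]\label{ex:theories}
Let $\Theta$ be a consistent classical theory, propositional or first-order,
in a countable language. Its deductively closed extensions, ordered by
inclusion, form a cs $\Th(\Theta)$. The completions of $\Theta$ form its Stone
space $X$, which we regard as a closed subset of $2^\N$.

We identify a theory with the set of completions that it \emph{excludes}. Then
$\Th(\Theta)$ is the lattice of open subsets of $X$ under inclusion. Sentences
are clopen sets, $\true=\emptyset$ and $\false=X$. Joins are unions, and meets
are interiors of intersections. For pure propositional logic with countably
infinitely many variables, $X=2^\N$, and we write $\Th$ for the cs.\qed
\end{example}

\section{Distributed Information by Iterated Pooling}\label{sec:main}

Formula~\eqref{eq:cd} fails already for two agents who observe independent
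random variables.

\begin{example}\label{ex:torus}
In Ex.~\ref{ex:events}, let $(x,y)$ be uniform on $(\mathbb R/\mathbb Z)^2$.
Agent $1$ observes $x$ and agent $2$ observes $y$. Let $e$ be the event
$x-y\in N$, where $N$ is closed, nowhere dense and of positive measure.

The right-hand side of~\eqref{eq:cd} is an essential union of rectangles
$A\times B$ contained in $e$. For such a rectangle, the continuous function
$1_A*1_{-B}$ vanishes off $N$, hence everywhere. So the right-hand side is a
null event.

Yet $e$ is closed, so $e=\bigcap_n e_n$, where each $e_n$ is the complement of
an open rectangle. Whenever $e_n$ holds, one of the two agents knows it.
Therefore $\D_{\{1,2\}}(e)=\bigcap_n\D_{\{1,2\}}(e_n)\supseteq e$.\qed
\end{example}

\subsection{Rounds of Pooling}

In Ex.~\ref{ex:torus}, which agent supplies $e_n$ depends on the state of the
world. This suggests starting from the disjunction $\bigsqcap_i\s_i(e)$.

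\begin{definition}[Rounds]
For a monotone self-map $f$ of $\C$, put
\[
f^+(e)=\bigsqcap\Big\{\bigsqcup_{a\in S}f(a)\ \Big|\ S\text{ covers }e\Big\}.
\]
For a group $I$, ordinals $\alpha$ and limit ordinals $\lambda$, define
\[
\sigma^0(e)=\bigsqcap_{i\in I}\s_i(e),\qquad
\sigma^{\alpha+1}=(\sigma^\alpha)^+,\qquad
\sigma^\lambda(e)=\bigsqcap_{\alpha<\lambda}\sigma^\alpha(e).
\]
We say that \emph{$\alpha$ rounds suffice} for $I$ if $\sigma^\alpha=\D_I$.
\end{definition}

\begin{proposition}\label{prop:iter}
For every group on every cs, the maps $\sigma^\alpha$ are monotone, decrease
with $\alpha$, and are eventually equal to $\D_I$. Moreover, $\alpha$ rounds
suffice as soon as $\sigma^\alpha$ is a space function.
\end{proposition}

\begin{proof}
The map $f^+$ is monotone, and the cover $\{e\}$ shows that $f^+\cleq f$. If
$h\cleq f$ is a space function and $S$ covers $e$, then
$h(e)\cleq\bigsqcup_{a\in S}f(a)$. Thus $h\cleq f^+$, and by induction
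$\D_I\cleq\sigma^\alpha\cleq\sigma^0$. This proves the last assertion. The
sequence eventually reaches some $f=f^+$. Then
$f(\bigsqcup S)\cleq\bigsqcup_{a\in S}f(a)$ for all $S$, so $f$ is a space
function.
\end{proof}

Since $\sigma^1(e)$ lies below the right-hand side of~\eqref{eq:cd}, one round
suffices on completely distributive lattices.

\subsection{Boolean Constraint Systems: The Gap Theorem}

\begin{definition}[Approximate Group Compactness]
A complete Boolean algebra is \emph{approximately group compact} if the
following holds for every group $I$. Whenever $c\cgeq\D_I(e)$, there are
$w_0\cleq w_1\cleq\cdots$ with join $1$, and finite sets $J_n\subseteq I$, such
that
\[
c\sqcup\neg w_n\ \cgeq\ \D_{J_n}(e\sqcap w_n)\qquad\text{for all }n.
\]
\end{definition}

Thus a finite subgroup derives slightly less than $e$ from slightly more than
$c$, and both errors vanish in the limit. We can now state the main result.

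\begin{theorem}[Gap]\label{th:gap}
Let $\C$ be a complete Boolean algebra with the ccc. Then $\omega_1$ rounds
suffice for every group on $\C$, and the following are equivalent.
\begin{enumerate}
\item $\C$ is weakly distributive.
\item One round suffices for every group, that is,
\[
\D_I(e)=\bigsqcap\Big\{\bigsqcup_{a\in S}\ \bigsqcap_{i\in I}\s_i(a)\ \Big|\
S\text{ covers }e\Big\}.
\]
\item There is a countable ordinal $\beta$ such that $\beta$ rounds suffice for
every countable group.
\item $\C$ is approximately group compact.
\end{enumerate}
On the regular open algebra of $\mathbb R^d$, $d\ge1$, no countable number of
rounds suffices even for all groups of two agents.
\end{theorem}

For events, (4) has the following reading. Take $W=\neg w_n$ for large $n$.

\begin{corollary}
Let $I$ be any group on the events of a probability space, and suppose that
$c\subseteq\D_I(e)$ almost surely. For every $\varepsilon>0$ there are a finite
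$J\subseteq I$ and an event $W$ of probability greater than $1-\varepsilon$
such that $c\cap W\subseteq\D_J(e\cup W^{\mathsf c})$ almost surely.
\end{corollary}

The exact compactness theorem of~\cite[Th.~2]{G} assumes that $e$ is compact
and follows from the agents' individual projections of $c$. The corollary
needs neither assumption.

\subsection{Constraint Systems of Classical Logic}

Let $X$ be a Stone space as in Ex.~\ref{ex:theories}. For a monotone self-map
$f$ of its open sets, put
\[
F_f(y)=\{x\in X\mid y\in f(U)\text{ for every open }U\ni x\}.
\]
If $F_f(y)$ misses $U$, then the open sets $U'$ with $y\notin f(U')$ cover $U$.
Hence
\begin{equation}\label{eq:point}
y\in f^+(U)\quad\Longrightarrow\quad F_f(y)\cap U\neq\emptyset.
\end{equation}
For a space function we have $f=f^+$, so
$f(U)=\{y\mid F_f(y)\cap U\ne\emptyset\}$. Thus $F_{\s_i}$ is the accessibility
relation of agent $i$. The agent is \emph{S5} if this is an equivalence
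relation, and \emph{consistent} if $\s_i(\false)=\false$.

The next description of $\D_I$ is an instance of Michael's zero-dimensional
selection argument~\cite{Michael}. For a binary word $v$, let $\cyl v$ be the
set of points of $X$ that begin with $v$.

\begin{proposition}\label{prop:select}
We have $y\in\D_I(U)$ if and only if there are a clopen $V\ni y$ and a
continuous $g:V\to U$ with $g(y')\in F_{\s_i}(y')$ for all $y'\in V$ and
$i\in I$.
\end{proposition}

\begin{proof}
Let $h(U)$ be the set of $y$ for which $V$ and $g$ exist. This set is open. The
map $h$ preserves unions, because $V$ can be shrunk, and it lies below every
$\s_i$. So $h\cleq\D_I$.

Conversely, let $y\in\D_I(U)$. Choose $\cyl v\subseteq U$ and a clopen $V_v$
with $y\in V_v\subseteq\D_I(\cyl v)$. Suppose that $V_w$ is clopen and
$V_w\subseteq\D_I(\cyl w)=\D_I(\cyl{w0})\cup\D_I(\cyl{w1})$. By compactness,
$V_w$ is the disjoint union of clopen sets $V_{w0}\subseteq\D_I(\cyl{w0})$ and
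$V_{w1}\subseteq\D_I(\cyl{w1})$. Continue recursively. The rule
$g(V_w)\subseteq\cyl w$ defines a continuous map $g:V_v\to\cyl v$. Since
$V_w\subseteq\s_i(\cyl w)$, we have $g(y')\in F_{\s_i}(y')$.
\end{proof}

An agent on $\Th$ is \emph{computable} if its space function sends formulas to
formulas, and a program computes this operation.

\begin{theorem}[Complexity]\label{th:pi}
Given programs for two computable agents on $\Th$ and formulas $c,e$, the
problem whether $c\cgeq\D_{\{1,2\}}(e)$ is $\Pi^1_1$-complete. It remains
$\Pi^1_1$-hard under either of the following restrictions:
\begin{enumerate}
\item[(a)] both agents are S5, and $c=e$ is a literal;
\item[(b)] both agents are consistent, $c=\true$ and $e=\false$.
\end{enumerate}
\end{theorem}

Entailment and individual knowledge are decidable here. Nevertheless, no proof
system with a recursively enumerable, or even hyperarithmetical, set of
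theorems derives exactly the true statements $c\cgeq\D_{\{1,2\}}(e)$.

\begin{remark}
Th.~\ref{th:pi} concerns $\D_I$ computed in the lattice of theories. In the
full powerset of valuations, $\D_I$ is given by the intersection of the
accessibility relations. By Prop.~\ref{prop:select}, the lattice of theories
retains only the part of that intersection that admits local continuous
selections.\qed
\end{remark}

\begin{theorem}[Rounds in Classical Logic]\label{th:small}
Let $\Theta$ be a consistent classical theory in a countable language. If
$\Theta$ has countably many completions, then some countable number of rounds
suffices for all groups on $\Th(\Theta)$. Otherwise no countable number of
rounds suffices even for all groups of two agents.
\end{theorem}

\subsection{Computing Distributed Information in Finite Lattices}

As in~\cite{G,QRRV}, a finite lattice is accessed through binary joins and
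meets at unit cost. Space functions are given as arrays.

\begin{theorem}[Finite Lattices]\label{th:finite}
For $m$ agents on any lattice with $n$ elements, the whole map $\D_I$ can be
computed in time $O(mn+n^2)$. For even $n\ge16$, every deterministic algorithm
that decides $\true\cgeq\D_{\{1,2\}}(\false)$ uses at least $(n-2)(n-10)/16$
lattice operations in the worst case.
\end{theorem}

\subsection{Summary of Section~\ref{sec:main}}

Iterated pooling reaches $\D_I$ in every cs (Prop.~\ref{prop:iter}). The number
of rounds has a countable bound on a ccc Boolean algebra exactly when the
algebra is weakly distributive (Th.~\ref{th:gap}). It has one on $\Th(\Theta)$
exactly when $\Theta$ has countably many completions (Th.~\ref{th:small}).
Ths.~\ref{th:pi} and~\ref{th:finite} give the complexity for two agents on
propositional theories and on finite lattices.

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

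\subsection{Proof of Theorem~\ref{th:gap}: Upper Bounds}

Let $\C$ be a complete Boolean algebra with the ccc. A monotone map $f$
\emph{settles} the pair $(p,q)$ if $p\sqcap f(q)=0$, that is, if
$\neg p\cgeq f(q)$. The pairs settled by $f$ are closed downwards and under
joins in the first coordinate. If $f$ is a space function, they are also closed
under joins in the second coordinate. By the ccc, a monotone map that preserves
countable joins, including the empty one, is a space function.

\paragraph{$\omega_1$ rounds suffice}
Let $S$ be countable. Choose $\alpha<\omega_1$ with
$\sigma^\alpha(a)=\sigma^{\omega_1}(a)$ for all $a\in S$. Then
\[
\sigma^{\omega_1}\big(\bigsqcup S\big)\cleq\sigma^{\alpha+1}\big(\bigsqcup S\big)
\cleq\bigsqcup_{a\in S}\sigma^{\omega_1}(a).
\]
So $\sigma^{\omega_1}$ is a space function, and Prop.~\ref{prop:iter} applies.

\paragraph{(1) implies (2)}
For $S\subseteq\C$ put $\tau(S)=\bigsqcap_{a\in S}\neg\sigma^0(a)$. Then
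\[
\neg\sigma^1(q)=\bigsqcup\{\tau(S)\mid S\text{ covers }q\}.
\]
This join is directed. Indeed, if $S$ and $S'$ cover $q$, then so does
$\{a\sqcap a'\mid a\in S,\ a'\in S'\}$, and $\sigma^0$ is monotone.

The empty cover gives $\sigma^1(0)=0$. Now let $q=\bigsqcup_{k\in\N}q_k$ and
$p=\neg\bigsqcup_k\sigma^1(q_k)$. Apply Prop.~\ref{prop:weak} to the
inequalities $p\cleq\bigsqcup\{\tau(S)\mid S\text{ covers }q_k\}$. If $w$ is
good, directedness gives for each $k$ a single cover $S_k$ of $q_k$ with
$p\sqcap w\cleq\tau(S_k)$. The union of the $S_k$ covers $q$, so
\[
p\sqcap w\cleq\tau\Big(\bigcup_kS_k\Big)\cleq\neg\sigma^1(q).
\]
The good elements have join $1$, so $p\cleq\neg\sigma^1(q)$. This says that
$\sigma^1(q)\cleq\bigsqcup_k\sigma^1(q_k)$. Hence $\sigma^1$ is a space
function.

\paragraph{(1) implies (4)}
Let $c\cgeq\D_I(e)$ and $p=\neg c$. By (2) and the ccc, there are countably
many countable sets $S_k$ such that
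\[
p\cleq\bigsqcup_k\tau(S_k),\qquad e\cleq\bigsqcup S_k,\qquad
\tau(S_k)\cleq\bigsqcup_{i\in I}\neg\s_i(a)\quad(a\in S_k).
\]
Let $w$ be good for these countably many inequalities. Finitely many
$\tau(S_k)$ cover $p\sqcap w$. For each such $k$, finitely many $a\in S_k$
cover $e\sqcap w$. For each such pair $(k,a)$, finitely many $\neg\s_i(a)$
cover $\tau(S_k)\sqcap w$.

Let $J$ be the finite set of agents used. Then $\D_J$ settles each of the
chosen pairs $(\tau(S_k)\sqcap w,\,a)$. Taking joins in the second coordinate
and then in the first, it settles $(p\sqcap w,\,e\sqcap w)$. Thus
$c\sqcup\neg w\cgeq\D_J(e\sqcap w)$, and Prop.~\ref{prop:weak} supplies the
sequence $(w_n)$.

Clearly (2) implies (3).

\subsection{Proof of Theorem~\ref{th:gap}: Lower Bounds}

Assume that $\C$ is not weakly distributive. We show that (3) and (4) fail. The
idea is to let the two coordinates of a pair describe two sets of integers
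that repeatedly overtake each other. A space function can follow any number of
overtakings, whereas a round of pooling can be held to one in each direction.

\paragraph{A tree in the algebra}
There are partitions $(a_{nk})_{k\in\N}$, for $n\in\N$, and an element $u\ne0$
with the following property: every nonzero $p\cleq u$ meets infinitely many
members of one of the partitions. For a finite set
$s=\{m_0<\dots<m_{l-1}\}\subseteq\N$, put
\[
[s]=u\sqcap\bigsqcap_{n<l}a_{n,\,m_n-m_{n-1}-1},
\]
where $m_{-1}=\max\emptyset=-1$. Write $s\preceq s'$ if $s$ is an initial
segment of $s'$. Then $[\emptyset]=u$, and $[s]$ is the disjoint join of the
elements $[s\cup\{m\}]$ with $m>\max s$. If $[s]$ meets $[s']$, then $s$ and
$s'$ are $\preceq$-comparable.

Say that $p$ \emph{splits at} $s$ if $p\cleq[s]$ and $p$ meets $[s\cup\{m\}]$
for infinitely many $m>\max s$. In that case $p\cleq[s']$ holds only for
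$s'\preceq s$. In particular $p$ determines $s$. Let $P$ be the set of elements
that split at some $s$. It has the following property.
\begin{quote}
$(*)$\quad If $0\ne p\cleq[s]$, then some $p'\in P$ below $p$ splits at some
$s'\succeq s$.
\end{quote}
Otherwise the tree of all $s'$ such that $[s']$ meets $p$ would be finitely
branching. Its levels would be finite, so $p$ would meet only finitely many
members of each partition.

By $(*)$, some $[s_0]$ splits at $s_0$. Replace $u$ by $[s_0]$ and discard the
first $|s_0|$ partitions. We may thus assume that $u$ splits at $\emptyset$.

\paragraph{An ordinal counter}
Fix a countable ordinal $\alpha$. For $0<\delta\le\alpha$, choose ordinals
$\delta[0]\le\delta[1]\le\cdots<\delta$ such that every $\gamma<\delta$ is at
most $\delta[m]$ for large $m$. Arrange that $\delta[m]>0$ when $\delta>1$, and
put $0[m]=0$.

For finite $s,t\subseteq\N$, define the \emph{alternating sequence}
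$n_1<n_2<\cdots$ of $(s,t)$ as follows. Put $n_0=-1$. Let $n_j$ be the least
number above $n_{j-1}$ that lies in $s$ if $j$ is odd, and in $t$ if $j$ is
even. Stop when there is no such number. The \emph{value} of $(s,t)$ is
\[
o(s,t)=\alpha[n_2][n_4]\cdots,
\]
where all terms of even index are used. Call $(s,t)$ \emph{terminal} if its
value is $0$. If $s\preceq s'$ and $t\preceq t'$, the alternating sequence of
$(s',t')$ extends that of $(s,t)$. Hence $o(s',t')\le o(s,t)$.

A pair $(p,q)\in P\times P$, splitting at $s$ and $t$ respectively, is
\emph{live} if the alternating sequence of $(s,t)$ has even length. Its value
is $o(s,t)$. In particular $(u,u)$ is live and has value $\alpha$.

\begin{lemma}\label{lem:osc}
Suppose that a group $I$ satisfies the following conditions:
\begin{enumerate}
\item[(A)] for every terminal $(s,t)$, some agent settles $([s],[t])$;
\item[(B)] no agent settles a live pair of positive value.
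\end{enumerate}
Then $\D_I$ settles $(u,u)$, and $\sigma^\beta$ does not settle $(u,u)$ if
$1+\beta<\alpha$.
\end{lemma}

\begin{proof}
We first show by induction on $o(s,t)$ that $\D_I$ settles $([s],[t])$. For
value $0$ this follows from (A). Otherwise consider any $s'\succeq s$ with
$\max s'>\max(s\cup t)$, and any $t'\succeq t$ with $\max t'>\max s'$. The
alternating sequence of $(s',t')$ has a new term of even index. So
$o(s',t')<o(s,t)$, and $\D_I$ settles $([s'],[t'])$. For fixed $s'$, the
elements $[t']$ have join $[t]$. The elements $[s']$ have join $[s]$. Hence
$\D_I$ settles $([s],[t])$.

Next we show by induction on $\beta$ that $\sigma^\beta$ settles no live pair
of value $\delta>1+\beta$. Suppose that it settles such a pair $(p,q)$,
splitting at $(s,t)$. Choose $m>\max(s\cup t)$ with
$p_1=p\sqcap[s\cup\{m\}]\ne0$.

By definition, $\sigma^\beta(q)$ is a meet of elements
$\bigsqcup_{a\in S}f(a)$ in which $S$ covers $q$. Here $f$ is one of the $\s_i$
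if $\beta=0$, and $f=\sigma^\gamma$ with $\gamma<\beta$ otherwise. At zero and
at limits, $S=\{q\}$. Since $p_1\not\cleq\sigma^\beta(q)$, one of these
elements is not above $p_1$. For the corresponding $f$ and $S$ there is
therefore a nonzero $p_2\cleq p_1$ such that $f$ settles $(p_2,a)$ for every
$a\in S$.

By $(*)$, choose $p'\in P$ below $p_2$ that splits at some
$s'\succeq s\cup\{m\}$. Since $q$ splits at $t$, we can \emph{then} choose
$m'>\max s'$ such that
\[
q_1=q\sqcap[t\cup\{m'\}]\ne0\qquad\text{and}\qquad\delta[m']\ge1+\beta.
\]
Some $a\in S$ meets $q_1$. By $(*)$, choose $q'\in P$ below $q_1\sqcap a$ that
splits at some $t'\succeq t\cup\{m'\}$. Then $f$ settles $(p',q')$.

The alternating sequence of $(s,t)$ stopped because $s$ had no further element.
For $(s',t')$ it therefore continues with $m$. The next term is $m'$, because
$\max t<m$. Then it stops, because $\max s'<m'$. So $(p',q')$ is live and has
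value $\delta[m']\ge1+\beta$. If $\beta=0$, this contradicts (B). Otherwise
$1+\beta>1+\gamma$, and it contradicts the induction hypothesis.
\end{proof}

\paragraph{Failure of (3)}
Let $I$ be the countable set of terminal pairs. For $(s,t)\in I$, define the
space function
\[
\s_{(s,t)}(q)=
\begin{cases}
0&\text{if }q=0,\\
\neg[s]&\text{if }0\ne q\cleq[t],\\
1&\text{otherwise.}
\end{cases}
\]
It settles a pair $(p,q)$ of nonzero elements exactly when $p\cleq[s]$ and
$q\cleq[t]$. Pairs with a zero coordinate are always settled, so (A) holds.
Suppose that $\s_{(s,t)}$ settles a live pair splitting at $(s',t')$. Then
$s\preceq s'$ and $t\preceq t'$, so $o(s',t')=0$. Thus (B) holds. By
Lemma~\ref{lem:osc}, $\sigma^\beta\ne\D_I$ whenever $1+\beta<\alpha$. As
$\alpha$ was arbitrary, (3) fails.

\paragraph{Failure of (4)}
Take the same group with $\alpha=2$. We have $\neg u\cgeq\D_I(u)$. Let $(w_n)$
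be increasing with join $1$. We find $n$ such that no $\D_J$ with $J$ finite
settles $(u\sqcap w_n,\,u\sqcap w_n)$.

For some $n$, there is $p\cleq w_n$ that splits at a nonempty set $s$. Choose
$m>\max s$ with $[\{m\}]\ne0$. After increasing $n$, we also find $q\cleq w_n$
that splits at some $t\succeq\{m\}$. The alternating sequence of $(s,t)$ is
$(\min s,m)$, so $o(s,t)=1$.

Let $J\subseteq I$ be finite. Choose $k$ and $l$ larger than all numbers
occurring in $s$, $t$ and $J$, with $p'=p\sqcap[s\cup\{k\}]\neq0$ and
$q'=q\sqcap[t\cup\{l\}]\neq0$. Let $(s_1,t_1)\in J$. If $[s_1]$ met $p'$ and
$[t_1]$ met $q'$, then $s_1\preceq s$ and $t_1\preceq t$, and $(s,t)$ would be
terminal. So this does not happen.

Define $h(x)=p'$ if $x$ meets $q'$, and $h(x)=0$ otherwise. This is a space
function, and by the last paragraph it lies below every agent of $J$. Hence
$\D_J(q)\cgeq p'$. So $\D_J$ does not settle $(p,q)$, nor the larger pair
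$(u\sqcap w_n,\,u\sqcap w_n)$.

\paragraph{Two agents on regions}
By Ex.~\ref{ex:regions} we may work in the regular open algebra of $\N^\N$.
Take $u=1$ and $a_{nk}=\{x\mid x(n)=k\}$. The elements $[s]$ are nonzero and
form a dense set. So $(*)$ holds with $P$ replaced by the set of all $[s]$.
The proof of Lemma~\ref{lem:osc} applies unchanged to this smaller $P$.

The \emph{colour} of a terminal pair is the parity of the term of its
alternating sequence at which the counter first reaches $0$. Here we take
$\alpha>0$. For $j\in\{0,1\}$, define a space function by
\[
\s_j(q)=\bigsqcup\{[s]\mid (s,t)\text{ is terminal of colour }j
\text{ and }[t]\text{ meets }q\}.
\]
Two terminal pairs that meet in both coordinates have a common extension, so
they have the same colour. Hence $\s_j$ settles $([s],[t])$ for every terminal
pair of colour $1-j$. This gives (A).

Let $([s],[t])$ be live of positive value. Append new largest numbers
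alternately to $s$ and $t$. The counter reaches $1$ and then $0$, and the
parity of the last number is ours to choose. So $(s,t)$ has terminal extensions
of both colours, and neither agent settles $([s],[t])$. This gives (B), and
Lemma~\ref{lem:osc} completes the proof of Th.~\ref{th:gap}.\qed

\subsection{Proof of Theorem~\ref{th:pi}}\label{ssec:pi}

\paragraph{Upper bound}
By the proof of Prop.~\ref{prop:select}, $c\not\cgeq\D_{\{1,2\}}(e)$ holds
exactly when there are a word $v$ and clopen sets $V_w$, for all $w$ extending
$v$, with the following properties:
\begin{itemize}
\item $\cyl v\subseteq e$ and $V_v\not\subseteq c$;
\item each $V_w$ is the disjoint union of $V_{w0}$ and $V_{w1}$;
\item $V_w\subseteq\s_1(\cyl w)\cap\s_2(\cyl w)$.
\end{itemize}
This is a $\Sigma^1_1$ condition.

\paragraph{A closed relation from a tree}
Given a tree $T_0$, let $T$ consist of the empty sequence and all nonempty
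$s\in\N^{<\omega}$ for which some $t\in T_0$ has length $|s|-1$ and satisfies
$t(n)\le s(n+1)$ for all $n<|t|$. This tree is computable from $T_0$. By
K\"onig's lemma, $T$ is well-founded if $T_0$ is. If $T_0$ has a branch, let
$\ell$ be that branch with a $0$ put in front. Then $T$ contains every $s$ with
$s(n)\ge\ell(n)$ for all $n<|s|$.

Code $s=(k_0,\dots,k_{l-1})$ by the word $\bar s=0^{k_0}1\cdots0^{k_{l-1}}1$.
In the same way, each $y\in2^\N$ codes a finite or infinite sequence $\hat y$.
Let $A=\{0,1,\mathsf a_0,\mathsf a_1\}$, and call $\mathsf a_0,\mathsf a_1$
\emph{stop letters}. Define $K\subseteq2^\N\times A^\N$ by letting $(y,x)\in K$
if the following hold.
\begin{enumerate}
\item[(K1)] The stream $x$ agrees with $y$ before its first stop letter, and
equals $y$ if it has none.
\item[(K2)] If $\bar s$ is a prefix of $x$, then $s\in T$.
\item[(K3)] If the first stop letter of $x$ is $\mathsf a_j$, then the word
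before it is $\bar s$ for some nonempty $s$, and $y$ has no prefix
$\bar s\,0^k1$ with $k\not\equiv j\pmod2$.
\end{enumerate}
A \emph{selection} for a relation is a continuous function whose graph is
contained in the relation.

\begin{lemma}\label{lem:tree}
$K$ has a selection defined on $2^\N$ if and only if $T_0$ has an infinite
branch.
\end{lemma}

\begin{proof}
Suppose that $T_0$ has a branch, and take $\ell$ as above. If
$\hat y(n)\ge\ell(n)$ wherever $\hat y$ is defined, put $g(y)=y$. Otherwise let
$n$ be the first index with $\hat y(n)<\ell(n)$. Then $n\ge1$. Let $s$ consist
of the first $n$ terms of $\hat y$, and put
$g(y)=\bar s\,\mathsf a_j\mathsf a_j\cdots$ with $j=\hat y(n)\bmod2$. In both
cases $(y,g(y))\in K$.

Near a point of the second kind, $g$ is constant. Let $y$ be of the first kind
and let $N\in\N$. Only finitely many words $\bar s\,0^k1$ have $|\bar s|<N$ and
$k<\ell(|s|)$. None of them is a prefix of $y$, so none is a prefix of any $y'$
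close enough to $y$. For such $y'$, the first $N$ letters of $g(y')$ are those
of $y'$. Thus $g$ is continuous.

Conversely, let $g$ be a selection. Put $y_s=\bar s\,000\cdots$, and call $s$
\emph{copied} if $g(y_s)=y_s$. Copied sequences belong to $T$ by (K2). The
empty sequence is copied by (K1) and (K3).

Let $s$ be copied, and write $sk$ for its extension by $k$. Since
$y_{sk}\to y_s$, the stream $g(y_{sk})$ begins with $\bar s\,0$ for large $k$.
By (K1) and (K3), it either equals $y_{sk}$ or begins with
$\overline{sk}\,\mathsf a_j$ for some $j$. In the latter case, continuity makes
$g(y_{skl})$ begin with $\overline{sk}\,\mathsf a_j$ for all large $l$. This
violates (K3) when $l\not\equiv j\pmod 2$. So $sk$ is copied. It follows that
$T$, and hence $T_0$, has an infinite branch.
\end{proof}

Let $y^{[n]}$ be $y$ with its first $n$ bits deleted. Let $K^*$ consist of the
pairs $(y,(x_n)_{n\in\N})$ with $(y^{[n]},x_n)\in K$ for every $n$. A selection
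for $K$ on $2^\N$ gives one for $K^*$ on $2^\N$. Conversely, let
$(g_n)_{n\in\N}$ be a selection for $K^*$ on a cylinder $\cyl v$. Then
$y\mapsto g_{|v|}(vy)$ is a selection for $K$ on $2^\N$. Hence:
\begin{quote}
$(\dagger)$\quad If $T_0$ has an infinite branch, then $K^*$ has a selection on
all of $2^\N$. Otherwise it has a selection on no nonempty open set.
\end{quote}

\paragraph{The agents}
Arrange the propositional variables so that a valuation is a tuple $(b,y,x,z)$.
Here $b$ is a bit, $y,z\in2^\N$, and $x\in(A^\N)^\N$, with two variables for
each letter. Any failure of (K1)--(K3) is witnessed by finitely many letters.
So we can compute from $T_0$ a sequence of formulas $\chi_n$, in the variables
of $y$ and $x$, such that $(y,x)\in K^*$ exactly when every $\chi_n$ is false.
Put
\[
\theta_{2n}=y_n,\qquad\theta_{2n+1}=b\wedge\chi_n.
\]

We share the values of the $\theta_n$ between two agents by a one-time pad.
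Agent $1$ observes every $z_n$, and agent $2$ observes every
$z_n\oplus\theta_n$, where $\oplus$ is exclusive or. Let $\sim_i$ relate
valuations that give agent $i$ the same observations, and let $\s_i(U)$ be the
$\sim_i$-saturation of $U$.

On formulas, $\s_1$ universally quantifies all variables other than the $z_n$.
The map $\s_2$ is its conjugate by the involutive substitution
$z_n\mapsto z_n\oplus\theta_n$. So both agents are computable. The classes of
$\sim_i$ are closed, so $F_{\s_i}$ is $\sim_i$, and both agents are S5. For
both $i$ simultaneously,
\[
(0,y,x,z)\sim_i(1,y',x',z')
\]
holds exactly when $y'=y$, $z'=z$ and $(y,x')\in K^*$.

Let $e$ be the literal that asserts $b=0$. As an open set it is $B=\{b=1\}$. If
$K^*$ has a selection $g$ on $2^\N$, apply Prop.~\ref{prop:select} to the map
$(0,y,x,z)\mapsto(1,y,g(y),z)$. It shows that
$\D_{\{1,2\}}(B)\not\subseteq B$. Conversely, suppose that a valuation with
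$b=0$ lies in $\D_{\{1,2\}}(B)$. Take the continuous map given by
Prop.~\ref{prop:select}, and fix $b$, $x$ and $z$. This yields a selection for
$K^*$ on a nonempty open set. By $(\dagger)$,
\[
e\cgeq\D_{\{1,2\}}(e)\quad\Longleftrightarrow\quad T_0\text{ is well-founded}.
\]
This proves hardness under (a).

For (b), let $\zeta$ reset the bit $b$ to $0$, and put
$\s_i'(U)=\zeta^{-1}(\s_i(U\cap B))$. These agents are computable. They are
consistent because every $\sim_i$-class meets $B$. The relation $F_{\s_i'}$
sends $w$ to $\{w'\in B\mid\zeta(w)\sim_iw'\}$. By the same argument, their
distributed space sends $\false$ to $\false$ if $T_0$ has an infinite branch,
and to $\true$ otherwise.\qed

\subsection{Proof of Theorem~\ref{th:small}}

\paragraph{Countably many completions}
Suppose that the Stone space $X$ is countable. Let $O_\beta$ be the complement
of its $\beta$-th Cantor--Bendixson derivative. Then $O_\gamma=X$ for some
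countable $\gamma$. We show by induction that, for every group and every open
$U$,
\[
\sigma^{2\cdot\beta}(U)\cap O_\beta\subseteq\D_I(U).
\]
It follows that $2\cdot\gamma$ rounds suffice.

The zero and limit cases are immediate. For the successor case, put
$f=\sigma^{2\cdot\beta+1}$ and let
$y\in f^+(U)\cap(O_{\beta+1}\setminus O_\beta)$. By~\eqref{eq:point}, there is
$x\in U\cap F_f(y)$. Define
\[
h(U')=\begin{cases}\D_I(U')\cup\{y\}&\text{if }x\in U',\\
\D_I(U')&\text{otherwise.}\end{cases}
\]
If $x\in U'$, then $f(U')\cap(O_\beta\cup\{y\})$ is an open neighbourhood of
$y$. By the induction hypothesis it is contained in $h(U')$. So the values of
$h$ are open. The map $h$ preserves unions, and $h\cleq f\cleq\sigma^0$. Hence
$h\cleq\D_I$, and $y\in\D_I(U)$.

\paragraph{Uncountably many completions}
Now $X$ has a closed subset $Y$ homeomorphic to $2^\N$, and there is a
continuous retraction $r:X\to Y$. Given a tree $T_0$, place the agents $\s_i'$
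of Section~\ref{ssec:pi} on $Y$. Consider the two agents
$U\mapsto r^{-1}(\s_i'(U\cap Y))$ on $X$. Their accessibility relations are
$y\mapsto F_{\s_i'}(r(y))$. Selections can be composed with $r$ and restricted
to $Y$. So Prop.~\ref{prop:select} shows that $\D_{\{1,2\}}(X)=X$ exactly when
$T_0$ has an infinite branch.

We claim that for clopen $U,V$ and countable $\alpha$, the condition
$V\subseteq\sigma^\alpha(U)$ is Borel in $T_0$. For $\alpha=0$ it depends on
finitely many membership questions about $T_0$. At limits it is a countable
conjunction. At successors, compactness and monotonicity show that
$V\subseteq\sigma^{\alpha+1}(U)$ is equivalent to the following: for every
finite clopen cover $U_1,\dots,U_k$ of $U$, there are clopen sets
$V_j\subseteq\sigma^\alpha(U_j)$ that cover $V$. There are countably many
clopen sets, so the claim follows.

If a countable number of rounds sufficed for all these groups, the claim with
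$U=V=X$ would make the set of well-founded trees Borel. This is
impossible.\qed

\subsection{Proof of Theorem~\ref{th:finite}}

\begin{lemma}\label{lem:list}
After $O(n^2)$ preprocessing of a lattice of size $n$, for any $x\cleq y$ the
set $\up x\setminus\up y$ can be listed in time
$O(1+|\up x\setminus\up y|)$. The dual holds for $\dn y\setminus\dn x$.
\end{lemma}

\begin{proof}
For $x\sqsubset y$, let $B(x,y)=\{z\mid y\sqcap z=x\}$. One pass over the pairs
$(y,z)$ builds all these lists and finds all sizes $|\up y|$. We have
$B(x,y)\subseteq\up x\setminus\up y$. Equality holds exactly when no element
lies strictly between $x$ and $y$. Comparing $|B(x,y)|$ with $|\up x|-|\up y|$
therefore finds the immediate successors of every element in total time
$O(n^2)$.

Given $x\sqsubset y$, scan the immediate successors of $x$ until one of them,
$x'$, lies below $y$. Output $B(x,x')$, and continue from $x'$ until $y$ is
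reached. The lists that are output partition $\up x\setminus\up y$. The list
$B(x,x')$ contains $x$ and every immediate successor of $x$ other than $x'$, so
its length pays for the scan.
\end{proof}

\paragraph{Upper bound}
Compute $\sigma^0$ in time $O(mn)$. Keep arrays $h$ and $r$, initially
$h(a)=1$ and $r(b)=0$, and a table of \emph{marked} pairs. A pair enters a
queue when it is first marked. Initially mark all pairs $(a,1)$, $(0,b)$ and
$(a,\sigma^0(a))$. While the queue is nonempty, remove a pair $(a,b)$ and do
the following.
\begin{enumerate}
\item Mark $(a,z)$ for all $z\in\up(h(a)\sqcap b)\setminus\up h(a)$. Then
replace $h(a)$ by $h(a)\sqcap b$.
\item Mark $(z,b)$ for all $z\in\dn(r(b)\sqcup a)\setminus\dn r(b)$. Then
replace $r(b)$ by $r(b)\sqcup a$.
\end{enumerate}
Each pair is processed at most once. For fixed $a$, the sets listed in step~1
are disjoint. The same holds in step~2 for fixed $b$. By Lemma~\ref{lem:list},
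the loop takes time $O(n^2)$.

Since $\D_I$ preserves joins, the following invariants hold throughout:
$\D_I(a)\cleq h(a)$, $\D_I(r(b))\cleq b$, and $\D_I(a)\cleq b$ for every marked
pair $(a,b)$. At termination every marked pair has been processed, so
\[
h(a)\cleq b\iff(a,b)\text{ is marked}\iff a\cleq r(b).
\]
Thus $h$ has a right adjoint and is a space function. As $h\cleq\sigma^0$, we
conclude that $h=\D_I$.

\paragraph{Lower bound}
Write $n=2k+2$, with $k\ge7$. Let $L$ be the face lattice of a $k$-gon. Besides
$0$ and $1$, it has points $p_l$ and lines $\ell_l=p_l\sqcup p_{l+1}$, with
indices modulo $k$. For $i\notin\{j-1,j,j+1,j+2\}$, obtain $L_{ij}$ by adding
the relation $p_i\cleq\ell_j$. Two lines still share at most one point, so
$L_{ij}$ is a lattice on the same set.

Let both agents fix $0$ and send all lines and $1$ to $1$. On points, put
$\s_1(p_l)=\ell_l$ and $\s_2(p_l)=\ell_{l+1}$. Distinct lines have join $1$, so
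these are space functions on $L$ and on every $L_{ij}$. Write $\D$ for
$\D_{\{1,2\}}$.

On $L$, the rotation $p_l\mapsto p_{l+1}$ extends to an automorphism below both
agents. Hence $\D(1)=1$.

On $L_{ij}$, we have $\D(p_l)\cleq\ell_l\sqcap\ell_{l+1}=p_{l+1}$. Since
$p_i\cleq p_j\sqcup p_{j+1}$, it follows that
$\D(p_i)\cleq p_{i+1}\sqcap\ell_{j+1}=0$. At least two indices $l$ satisfy
$p_i\sqcup p_l=1$, and each gives $\D(1)\cleq p_{l+1}$. Hence $\D(1)=0$.

A correct algorithm run on $L$ must therefore distinguish it from each of the
$k(k-4)$ lattices $L_{ij}$. The only operations on which $L_{ij}$ differs from
$L$ are
\[
p_i\sqcup\ell_j,\quad p_i\sqcup p_j,\quad p_i\sqcup p_{j+1},\quad
p_i\sqcap\ell_j,\quad\ell_{i-1}\sqcap\ell_j,\quad\ell_i\sqcap\ell_j.
\]
A given operation occurs in this list for at most four pairs $(i,j)$. So at
least $k(k-4)/4=(n-2)(n-10)/16$ operations are needed.\qed

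\section{Conclusions and Related Work}

On ccc Boolean algebras, one law governs both the form of distributed
information and its approximation by finite groups. Probability algebras
satisfy the law, and one round of pooling is enough there. Algebras of regular
open regions do not, and the number of rounds for two agents has no countable
bound. On propositional theories the entailment problem is $\Pi^1_1$-complete.
A process calculus that tests $c\cgeq\D_I(e)$ effectively must therefore
restrict its lattices or its agents.

\subsection{Related Work}

\paragraph{Constraint systems}
The closest work is~\cite{G}. The definition of $\D_I$,
formula~\eqref{eq:cd}, the pointwise meet $\sigma^0$ and the notion of group
compactness all come from there. The algorithms of~\cite{QRRV,PQRRV} for
arbitrary finite lattices also start from $\sigma^0$ and lower it until it
preserves joins. Our saving comes from maintaining the adjoint as well, and
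from Lemma~\ref{lem:list}. For distributive lattices, \cite{PQRRV} obtains the
bound $O(mn)$.

\paragraph{Distributed knowledge}
Van der Hoek, van Linder and Meyer~\cite{HLM} showed that distributed knowledge
can exceed what follows from the formulas that the agents know. Galimullin and
Kuijer~\cite{GK} compare many versions of this idea. Transfinite dialogues
appear in Parikh~\cite{Parikh}. Our rounds are steps of inference, and the
agents' own spaces are never updated.

\paragraph{Tensor products and measure}
Meets of space functions correspond to joins in a tensor product of complete
lattices. Computing such joins by closing a relation in each coordinate is
standard; see~\cite{EP,Santocanale}. Plewe~\cite{Plewe} studies the related
products of locales by means of games. For measure algebras, approximate group
compactness is close to the lemma of Erdos, Katavolos and Shulman~\cite{EKS}
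that a countable cover by rectangles has a finite subcover after small sets are
removed from both factors. For the role of weak distributivity in von Neumann's
problem, see~\cite{Tod04}. To our knowledge the gap in Th.~\ref{th:gap} is new.

\paragraph{Oscillation}
The idea of making two unbounded sets of integers overtake each other comes
from Todorcevic's oscillation theory~\cite{Tod89}; see also Veli\v{c}kovi\'c
and Woodin~\cite{VW}. Lemma~\ref{lem:osc} combines it with an ordinal counter
inside an arbitrary ccc algebra that is not weakly distributive.

\paragraph{Continuous selections}
On lattices of open sets, our iteration is essentially Brown's transfinite
sequence of derived mappings of a set-valued map~\cite{Brown89,Brown97}. That
such sequences can be long is part of that theory. Ths.~\ref{th:pi}
and~\ref{th:small} add the realization by two agents and the exact complexity.
The existence of a continuous selection is decidable for $\omega$-regular
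relations~\cite{HKT}, and undecidable for deterministic context-free
ones~\cite{FLZ}.

\subsection{Future Work}

In a general ccc algebra, the lower bound of Th.~\ref{th:gap} uses countably
many agents, and they are not S5. We do not know whether finitely many agents
always suffice. We have also not classified the possible numbers of rounds for
Boolean algebras without the ccc, or for general algebraic lattices.

\end{document}
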